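# When Can the Communication-Privacy-Accuracy Trilemma Be Broken?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Kairouz and Özgür showed that for mean and frequency estimation, imposing $\varepsilon$-local differential privacy together with a $b$-bit message limit costs no more than imposing the harsher of the two. We determine how far this principle extends.

First, we prove it for every smooth nonparametric estimation problem on a finite domain, at every full-support distribution, with a universal constant. The proof is a black-box construction. It merges any private unbiased scheme with any $b$-bit unbiased scheme into one that obeys both constraints, and it loses only a constant factor in second moment on every input.

Second, we show that the principle is false in general, already for linear parametric models, and we find its worst-case cost over all statistical tasks. If $n$ clients suffice under each constraint alone, then $O(n^2)$ clients suffice under both, and some tasks need $\Omega(n^2)$. For any fixed $b$ the answer is $\Theta(n^{3/2})$. More than a constant factor can be lost only when $\varepsilon\log_2 e$ lies between $b-\log_2\log n$ and $b+\log_2(5n)$.

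## 1 Introduction

A client in a federated system usually faces two restrictions. Its message must protect its data, and the message must be short. Each restriction has a well-developed theory. A designer who faces both would like to know whether it is enough to understand them one at a time.

Chen, Kairouz and Özgür [1] gave strong evidence that it is. They observed that compressing the output of an optimal private mechanism can lose a factor of the dimension. They then built joint schemes that avoid this loss, using Kashin's representation for means in the Euclidean ball and a recursive Hadamard construction for frequencies. In both problems, the optimal squared error under two constraints has the same order as the larger of the two single-constraint errors. They called this breaking the communication-privacy-accuracy trilemma.

Their constructions use the geometry of the two problems, and their guarantees concern worst-case data. This leaves the general question: *is the cost of both constraints always comparable to the cost of the harsher one, and if not, how much larger can it be?*

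We answer both parts. For smooth functionals in a model with no structural assumptions, the two costs add, up to a universal constant, at every distribution. In a structured model there may be two ways to reach the answer, one that tolerates privacy noise and one that tolerates short messages. The two sample complexities can then multiply, and a quadratic blow-up is the worst that can happen.

### 1.1 Problem Formulation

Data take values in a finite set $\mathcal X$. No constant below depends on $\mathcal X$ or on any dimension. We take $\varepsilon>0$ and an integer $b\ge1$, and write
$$K=e^\varepsilon,\qquad M=2^b,\qquad L=K/M .$$
The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, $|\cdot|$ is the Euclidean norm, and $\log$ is the natural logarithm.

**Constraints.** A channel $Q(y|x)$ with finitely many outputs is an *$(\varepsilon,b)$-channel* if it has at most $M$ outputs and is $\varepsilon$-locally differentially private ($\varepsilon$-LDP). The latter means that $Q(y|x)\le K\,Q(y|x')$ for all $x,x',y$. Setting a parameter to $\infty$ removes that constraint. *Randomized response* on $k$ symbols is the $\varepsilon$-LDP channel
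$$Q(y|z)=\frac{1+(K-1)\mathbf 1\{y=z\}}{K+k-1}.$$

**Protocols.** Clients hold i.i.d. samples, and each speaks once. In an $(\varepsilon,b)$-protocol, every client uses an $(\varepsilon,b)$-channel, which may depend on public randomness and on earlier messages. This is the sequentially interactive model. The transcript includes the public randomness.

**Unbiased schemes.** A *scheme for* $\varphi:\mathcal X\to\mathbb R^d$ consists of a public coin $U$, a channel $Q_U$ and a decoder $g(U,Y)$ such that $\mathbb E[g\mid x]=\varphi(x)$ for all $x$. It is an $(\varepsilon,b)$-scheme if every $Q_U$ is an $(\varepsilon,b)$-channel. Its *cost* is
$$v(x)=\mathbb E\big[\,|g|^2\mid x\,\big],$$
which we assume finite. Averaging $n$ independent reports estimates $\frac1n\sum_i\varphi(x_i)$ with mean squared error at most $n^{-2}\sum_i v(x_i)$.

**Local minimax risk.** Let $\mathcal P$ be a set of distributions, let $P\in\mathcal P$ have full support, and let $\theta:\mathcal P\to\mathbb R^d$ be continuously differentiable near $P$. Define
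$$r_P(\varepsilon,b)=\lim_{\rho\to\infty}\limsup_{n\to\infty}\; n\,\inf\ \sup_{P'\in\mathcal P:\ \|P'-P\|_1\le\rho/\sqrt n}\mathbb E_{P'}|\hat\theta-\theta(P')|^2 .$$
The infimum is over all $n$-client $(\varepsilon,b)$-protocols and all estimators, which may be biased and may depend on the center $P$. The model is *nonparametric* if $\mathcal P$ contains all distributions on $\mathcal X$.

**General tasks.** A *task* is a family of distributions on a finite set, together with a set of acceptable outputs for each distribution. Let $N_\delta(\varepsilon,b)$ be the least number of clients with which an $(\varepsilon,b)$-protocol fails with probability at most $\delta$ on every member of the family. The worst-case cost of combining the constraints is
$$\Psi_n(\varepsilon,b)=\sup\big\{N_{1/3}(\varepsilon,b)\ :\ N_{1/10}(\varepsilon,\infty)\le n,\ \ N_{1/10}(\infty,b)\le n\big\},$$
where the supremum is over all tasks. The two failure probabilities differ to leave room for simulation error, because success in a general task cannot be amplified by repetition.

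### 1.2 Relation to Prior Work

**Specific problems.** After [1], sharper results were obtained for the same two problems. Asi, Feldman and Talwar [2] identified the optimal unbiased private mechanism on the sphere. Isik et al. [3] studied exact optimality when a bit budget is added, and Pan [4] studied strictly optimal frequency estimation and its communication cost. Pensia et al. [5] treated simple binary testing under both constraints. For arbitrary linear queries, Edmonds, Nikolov and Ullman [6] approximately characterized the non-interactive sample complexity at small $\varepsilon$. We are not aware of an earlier theorem that merges two arbitrary schemes, or of an earlier polynomial separation between the joint constraint and both single constraints.

**Generic compression.** Bassily and Smith [7] use rejection sampling to reduce any private randomizer to one bit when $\varepsilon$ is small. Feldman and Talwar [8] compress reports to the seed of a pseudorandom generator. Shah et al. [9] select from a public list of candidates; their general guarantee doubles $\varepsilon$, and they avoid this loss for particular mechanisms. Liu et al. [10] simulate any mechanism exactly, at the price of a constant factor in $\varepsilon$. Our compression step adapts the ideas of [7, 9] and keeps $\varepsilon$ unchanged.

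These methods start from a private protocol alone, so they are efficient only when the bit budget is ample. The difficult case for our question is $2^b\ll e^\varepsilon$. Simulations through statistical queries [11, 12] also relate the two constraints, but with factors exponential in $\varepsilon$ or $b$.

**Tools.** Our lower bounds use the Fisher information method of Barnes et al. [13, 14] and the coordinate-flipping method of Acharya et al. [15]. Local minimax risk under privacy was developed by Duchi and Ruan [16] and by Steinberger [17]. The sketch in Section 2.1 is related to CountSketch [18] and local hashing [19]. The random walk in Section 3.1 follows the ideas of sequential testing and Bernoulli factories [20].

| Setting | Joint cost divided by the larger single cost | Source |
|---|---|---|
| Means in the ball and frequencies, worst-case squared error | $O(1)$ | [1] |
| Any smooth functional, nonparametric model, local risk at any $P$ | $O(1)$ | Thm. 2.2 |
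| Linear parametric models, local risk | can be $\Omega(L)$ | Prop. 2.1 |
| Any task with $L\le1/\log n$ or $L\ge5n$, number of clients | $O(1)$ | Thm. 3.1 |
| Worst task for fixed $b$, number of clients | $\Theta(\sqrt n)$ | Cor. 3.1 |
| Worst task overall, number of clients | $\Theta(n)$ | Cor. 3.1 |

*Table 1: The cost of imposing both constraints.*

### 1.3 Our Contributions and Techniques

- **A merging theorem.** Any private scheme and any $b$-bit scheme can be combined into a scheme that satisfies both constraints and whose cost is at most a constant times the sum of theirs, on every input (Theorem 2.1). The construction routes each input to one of the two codebooks and hashes codewords with a compensated Poisson process.

- **An additive law.** In nonparametric models, $r_P(\varepsilon,b)\asymp r_P(\varepsilon,\infty)+r_P(\infty,b)$ (Theorem 2.2). In parametric models this can fail by a factor of order $e^\varepsilon/2^b$ (Proposition 2.1).

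- **The worst case over all tasks.** We prove that $\sup_{\varepsilon,b}\Psi_n\asymp n^2$, and we determine how the loss depends on the two budgets (Theorem 3.1 and Corollary 3.1). The lower bound uses the fact that a private transcript barely depends on any single rare item. As a result, the server cannot be confident about even one rare item of its own choosing.

## 2 Nonparametric Estimation

**Theorem 2.1.** *Let $\varphi:\mathcal X\to\mathbb R^d$. Suppose that $\varphi$ has an $(\varepsilon,\infty)$-scheme with cost $v_1$ and an $(\infty,b)$-scheme with cost $v_2$. Then it has an $(\varepsilon,b)$-scheme with cost*
$$v(x)\le 700\,\big(v_1(x)+v_2(x)\big)\qquad\text{for every }x\in\mathcal X .$$

Neither budget is increased, and no knowledge of the data distribution is needed. We have not optimized the constant.

The pointwise form matters because the harsher constraint can depend on the data. Consider frequency estimation on $[d]$ with $K\ge2$, where only a fraction $p$ of the clients hold an item and the others hold a blank $\bot$. Optimized unary encoding [19] has $v_1(x)\lesssim d/K+\mathbf 1\{x\ne\bot\}$. Reporting the item only when it falls in a random block of $M-1$ symbols has $v_2(x)\lesssim(1+d/M)\mathbf 1\{x\neq\bot\}$. The merged scheme therefore has squared error
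$$O\Big(\frac1n\Big(\frac dK+\frac{pd}M+p\Big)\Big).$$
For $p=1$ this is the rate of [1]. For $p<1/L$, the privacy term exceeds the communication term even if $b$ is far smaller than $\varepsilon$.

The theorem also controls all directions at once.

**Corollary 2.1.** *Let $x\sim P$, and let $\Sigma_1,\Sigma_2$ be the covariance matrices of the decoded reports of the two given schemes. For every $\eta>0$ there is an $(\varepsilon,b)$-scheme whose covariance satisfies $\Sigma\preceq700(\Sigma_1+\Sigma_2)+\eta I$ in the positive semidefinite order.*

### 2.1 Poisson Sketch Response

An unbiased scheme writes $\varphi(x)$ as a weighted average of codewords. Our building block, Poisson Sketch Response, transmits such an average with a small alphabet.

**Sketching.** The public coin fills $m$ buckets with independent Poisson samples of codewords. The client marks each sampled codeword with a probability that depends on its input. If exactly one bucket contains marks, the client selects that bucket, subject to a thinning step that removes bias. It then applies randomized response. The server decodes a bucket as the centered sum of its codewords.

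**Routing.** Let $v_*$ be the part of the private scheme's cost that is common to all inputs, and set $T=Lv_*$. When $M<K$, we split $\varphi$ into three parts.

1. On inputs with $v_2(x)\ge T$, we sketch the private scheme. Collisions in the sketch add $O(T)$ to the cost, which these inputs can afford.
2. On the other inputs, we split each codeword of the $b$-bit scheme with squared norm above $T$ into shorter copies, and we sketch the copies.
3. On those same inputs, we send the remaining codewords by ordinary randomized response. The noise adds $O(MT/K)=O(v_*)$.

The public coin chooses which part to send. Appendix A gives the details.

### 2.2 Application to local minimax risk

Theorem 2.1 concerns unbiased schemes. A duality argument extends it to arbitrary estimators and interactive protocols.

**Theorem 2.2.** *In the nonparametric model, for every $P$ of full support, every continuously differentiable $\theta$, and all $\varepsilon$ and $b$,*
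$$\max\{r_P(\varepsilon,\infty),\,r_P(\infty,b)\}\ \le\ r_P(\varepsilon,b)\ \le\ 700\,\big(r_P(\varepsilon,\infty)+r_P(\infty,b)\big).$$

This covers arbitrary linear queries and smooth nonlinear functionals, such as entropy or the minimizer of a smooth, strongly convex population loss. The assumption on the model cannot be dropped.

**Proposition 2.1.** *Whenever $L\ge2$, there is a linear model $P_t=(1+\langle t,s\rangle)P$ in which estimating $t$ satisfies*
$$r_P(\varepsilon,b)\ge\frac L{250}\big(r_P(\varepsilon,\infty)+r_P(\infty,b)\big).$$

In this model the parameter appears twice. It appears weakly in common samples from a large alphabet, and strongly in rare samples. Short messages lose most of the first signal, and privacy noise hides most of the second. Both results are proved in Appendix B.

## 3 General Statistical Tasks

Proposition 2.1 shows that the loss can be unbounded. The next theorem bounds it in terms of the single-constraint sample complexities.

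**Theorem 3.1.** *Let $n\ge2$.*

*(i) The following upper bounds hold:*
$$\Psi_n(\varepsilon,b)\le n\qquad\text{if }L\ge5n,\tag{1}$$
$$\Psi_n(\varepsilon,b)\lesssim n\Big(1+L\min\Big\{M,\ 1+\frac{\log n}{\log(2+L)}\Big\}\Big)\qquad\text{for all }\varepsilon,b,\tag{2}$$
$$\Psi_n(\varepsilon,b)\lesssim \frac{n^2M}{L}\qquad\text{if }K\ge2\text{ and }L\le5n.\tag{3}$$

*(ii) If $400\le L\le n/12000$, then*
$$\Psi_n(\varepsilon,b)\gtrsim n\min\Big\{L,\ \frac{n\,M^{1-3000L/n}}{bL}\Big\}.\tag{4}$$

By (1) and (2), $\Psi_n\lesssim n$ whenever $\varepsilon\le1$, $L\le1/\log n$ or $L\ge5n$. In these regimes the trilemma can be broken for every task. Between them, the loss is as follows.

**Corollary 3.1.** *For all sufficiently large $n$:*

*(a) $\sup_{\varepsilon,b}\Psi_n(\varepsilon,b)\asymp n^2$. This order is attained, for a suitable $\varepsilon$, at every $b\ge2\log_2n$.*

*(b) For fixed $b$, $\sup_\varepsilon\Psi_n(\varepsilon,b)=\Theta(n^{3/2})$, with constants depending on $b$.*

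*(c) For every $b$ and $400\le L\le n/(12000\log n)$, the quantity $\Psi_n(\varepsilon,b)$ is within a factor $O(\log n)$ of $n\min\{L,\ nM/L\}$.*

### 3.1 Three simulations

**Adding noise.** If $L\ge5n$, applying randomized response to a $b$-bit protocol is unlikely to change any message. This gives (1).

**Compressing.** To simulate a private channel, the public coin proposes $M-1$ candidate outputs. The client accepts one with probability proportional to its likelihood ratio, or declines them all. The normalization does not depend on the input, so $\varepsilon$ is preserved. This gives (2).

**Removing noise.** To simulate a $b$-bit channel, the server proposes a message and collects private votes on it. It runs a random walk that compares the votes with the known noise rate, and it accepts the message if the walk reaches a fixed height. Most false alarms are dismissed quickly. This gives (3).

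### 3.2 A task with two solutions

The task behind (4) has two independent collections of hidden signs. The server succeeds by reporting many signs from the first collection, or one sign from the second.

Signs in the first collection are observed through an alphabet of size about $K$. A private client can reveal one of them, but about $L$ short messages are needed to do the same.

Signs in the second collection are held by a fraction $O(1/n)$ of the clients. One short noiseless report from such a client solves the task. Under privacy, false reports outnumber true ones by a factor of about $n/L$.

Appendix C proves the theorem and the corollary.

**Remark 3.1.** Both single-constraint protocols for this task are non-interactive. Simulation (1) preserves non-interactivity. So does simulation (2), if for each message we run $O(\log n)$ times the expected number of attempts in parallel. Hence the worst-case cost in the non-interactive model is also $n^2$, up to a factor $O(\log n)$.

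## 4 Conclusion

The principle discovered in [1] holds for every smooth functional in a nonparametric model, separately at each distribution. It can fail in structured models, and over all tasks the worst failure is exactly quadratic.

Several questions remain. Theorem 2.2 is asymptotic, and we do not have a finite-sample version for arbitrary estimators. Our quadratic example has many acceptable outputs, and we have not determined the worst exponent for decision problems. Corollary 3.1(c) leaves logarithmic gaps. Finally, we do not treat protocols in which clients speak repeatedly, which can be exponentially more powerful [21].

## References

[1] W.-N. Chen, P. Kairouz, A. Özgür. Breaking the communication-privacy-accuracy trilemma. NeurIPS, 2020. arXiv:2007.11707.

[2] H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML, 2022.

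[3] B. Isik, W.-N. Chen, A. Özgür, T. Weissman, A. No. Exact optimality of communication-privacy-utility tradeoffs in distributed mean estimation. NeurIPS, 2023.

[4] M. Pan. Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523, 2026.

[5] A. Pensia, A. R. Asadi, V. Jog, P.-L. Loh. Simple binary hypothesis testing under local differential privacy and communication constraints. COLT, 2023.

[6] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.

[7] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.

[8] V. Feldman, K. Talwar. Lossless compression of efficient private local randomizers. ICML, 2021.

[9] A. Shah, W.-N. Chen, J. Ballé, P. Kairouz, L. Theis. Optimal compression of locally differentially private mechanisms. AISTATS, 2022.

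[10] Y. Liu, W.-N. Chen, A. Özgür, C. T. Li. Universal exact compression of differentially private mechanisms. NeurIPS, 2024.

[11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[12] J. Steinhardt, G. Valiant, S. Wager. Memory, communication, and statistical queries. COLT, 2016.

[13] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[14] L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. IEEE J. Sel. Areas Inf. Theory, 2020.

[15] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. NeurIPS, 2023.

[16] J. Duchi, F. Ruan. The right complexity measure in locally private estimation: it is not the Fisher information. Ann. Statist., 2024.

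[17] L. Steinberger. Efficiency in local differential privacy. Ann. Statist., 2024.

[18] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.

[19] T. Wang, J. Blocki, N. Li, S. Jha. Locally differentially private protocols for frequency estimation. USENIX Security, 2017.

[20] M. Huber. Nearly optimal Bernoulli factories for linear functions. Combin. Probab. Comput., 2016.

[21] M. Joseph, J. Mao, A. Roth. Exponential separations in local differential privacy. SODA, 2020.

[22] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

## A Proof of Theorem 2.1

### A.1 The sketch

**Lemma A.1.** *Let $\lambda$ be a $\sigma$-finite measure on a space of indices $\omega$. Let $h_\omega\in\mathbb R^d$ and $a_\omega:\mathcal X\to[0,1]$ satisfy*
$$\Gamma:=\int|h_\omega|^2d\lambda<\infty,\qquad \ell(x):=\int a_\omega(x)\,d\lambda\le1\quad\text{for all }x.$$
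*Put $\psi(x)=\int h_\omega a_\omega(x)\,d\lambda$ and $w(x)=\int|h_\omega|^2a_\omega(x)\,d\lambda$. For every integer $m\ge1$, there is an $\varepsilon$-LDP scheme for $\psi$ with $m+1$ messages and cost*
$$v(x)\le e^2\,\frac{K+m}{K-1}\Big[w(x)+\Big(\frac{\ell(x)}m+\frac1{K-1}\Big)\Gamma\Big].$$

**Proof.** The public coin consists of independent Poisson processes $\Pi_1,\dots,\Pi_m$, each of intensity $\lambda/m$. Define $G_0=0$ and the compensated integrals
$$G_j=\int h_\omega\,d(\Pi_j-\lambda/m),\qquad j=1,\dots,m.$$
They satisfy $\mathbb EG_j=0$ and $\mathbb E|G_j|^2=\Gamma/m$.

A client with input $x$ marks each point $\omega$ independently with probability $a_\omega(x)$. Let $E_j$ be the event that $\Pi_j$ has a marked point. If exactly one $E_j$ occurs, the client sets $Z=j$ with probability $e^{\ell(x)-1}$. In all other cases it sets $Z=0$. It sends the randomized response $Y$ of $Z$ on $\{0,\dots,m\}$, which is $\varepsilon$-LDP for every value of the coin. With $c=(K-1)/(K+m)$, the decoder is $(e/c)\,G_Y$.

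Fix $x$. By the marking theorem, the marked and unmarked points form independent Poisson processes. Hence $G_j=G_j'+G_j''$, where the two terms are the corresponding compensated integrals, are independent, and have mean zero. On $E_j^c$ we have $G_j'=-\psi/m$. Therefore
$$\mathbb E[G_j\mathbf 1_{E_j}]=-\mathbb E[G'_j\mathbf 1_{E_j^c}]=\frac\psi m\,e^{-\ell/m}.$$
The other buckets are all unmarked with probability $e^{-\ell(m-1)/m}$. Summing over $j$ gives $\mathbb EG_Z=\psi e^{-\ell}e^{\ell-1}=\psi/e$. Also, since $\Pr(E_j)\le\ell/m$,
$$\mathbb E|G_Z|^2\le\sum_j\big(\mathbb E|G'_j|^2+\Pr(E_j)\,\mathbb E|G''_j|^2\big)\le w+\frac{\ell\,\Gamma}m .$$
Finally, $\Pr(Y=y\mid Z)=c\mathbf 1\{y=Z\}+1/(K+m)$. Thus
$$\mathbb EG_Y=\frac{c\,\psi}e,\qquad \mathbb E|G_Y|^2=c\,\mathbb E|G_Z|^2+\frac\Gamma{K+m}.$$
Both assertions follow. ∎

For $K\ge2$ we take $m=\min\{M,\lceil K\rceil\}-1$, so that $\min\{M,K\}/2\le m\le K$. The lemma then gives an $(\varepsilon,b)$-scheme with
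$$v(x)\le30\Big[w(x)+2\Big(\frac{\ell(x)}{\min\{M,K\}}+\frac1K\Big)\Gamma\Big].\tag{5}$$

### A.2 Merging the schemes

Index the outputs of the private scheme by $\omega=(U,y)$, and let $\nu$ be the law of $U$ times counting measure. Write $f_\omega(x)=Q_U(y|x)$, and let $g_\omega$ be the decoded vector. Then
$$\int f_\omega\,d\nu=1,\qquad\int g_\omega f_\omega\,d\nu=\varphi,\qquad\int|g_\omega|^2f_\omega\,d\nu=v_1 .$$
Set $q_\omega=\min_xf_\omega(x)$. Privacy gives $q_\omega\le f_\omega\le Kq_\omega$, so we may discard indices with $q_\omega=0$. Define
$$v_*=\int|g_\omega|^2q_\omega\,d\nu\ \le\ \min_xv_1(x).$$
If $v_*=0$, then $\varphi=0$ and there is nothing to prove. Assume $v_*>0$.

**Case 1: $K<2$.** Let $\varphi_0=\int gq\,d\nu$. Since $\int q\,d\nu\le1$, we have $|\varphi_0|^2\le v_*$. Apply Lemma A.1 with
$$m=1,\qquad d\lambda=q\,d\nu,\qquad a=\frac{f/q-1}{K-1},\qquad h=(K-1)g .$$
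Then $\psi=\varphi-\varphi_0$, $\ell\le1$ and $w\le\Gamma=(K-1)^2v_*$. The cost is at most $e^2(K+1)(2K-1)v_*\le9e^2v_*$. Adding $\varphi_0$ to the decoder gives a one-bit scheme for $\varphi$ with cost at most $(3e+1)^2v_*\le84v_1$.

**Case 2: $2\le K\le M$.** Apply (5) with
$$d\lambda=Kq\,d\nu,\qquad a=\frac f{Kq},\qquad h=g.\tag{6}$$
Then $\psi=\varphi$, $\ell=1$, $w=v_1$ and $\Gamma=Kv_*$. The cost is at most $30(v_1+4v_*)\le150v_1$.

**Case 3: $M<K$.** Describe the $b$-bit scheme by $(f',g',\nu')$ in the same way, padding its alphabet so that $\nu'$ has total mass $M$. Put
$$T=\frac{Kv_*}M,\qquad R=\{x:v_2(x)\ge T\},\qquad \Omega=\{\omega:|g'_\omega|^2>T\}.$$
Then $\varphi=\psi_1+\psi_2+\psi_3$, where
$$\psi_1=\mathbf 1_R\,\varphi,\qquad\psi_2=\mathbf 1_{R^c}\int_\Omega g'f'd\nu',\qquad\psi_3=\mathbf 1_{R^c}\int_{\Omega^c}g'f'd\nu' .$$

*A scheme for $\psi_1$.* Use (6) with $a$ multiplied by $\mathbf 1_R$. Now $\ell=\mathbf 1_R$, and (5) bounds the cost by
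$$30\,(v_1+2T\mathbf 1_R+2v_*)\le90v_1+60v_2 .$$

*A scheme for $\psi_2$.* On the index set $\Omega$, take
$$d\lambda=\frac{|g'|^2}T\,d\nu',\qquad a=\mathbf 1_{R^c}f',\qquad h=\frac{T}{|g'|^2}\,g' .$$
Then $\psi=\psi_2$, and
$$\ell\le\frac{\mathbf 1_{R^c}v_2}T\le1,\qquad w\le T\int_\Omega f'd\nu'\le v_2,\qquad\Gamma=T\,\nu'(\Omega)\le MT=Kv_* .$$
By (5), the cost is at most $30(v_2+2v_2+2v_*)\le60v_1+90v_2$.

*A scheme for $\psi_3$.* Divide the alphabet of the $b$-bit scheme into two halves of size $m=M/2$. Draw that scheme's coin, and choose one half uniformly with public randomness. Label the messages of this half $1,\dots,m$. For such a message $j$, let $G_j=2g'_j$ if $|g'_j|^2\le T$ and $G_j=0$ otherwise. Set $G_0=0$.

The client runs the $b$-bit scheme. It sets $Z$ to the resulting label if $x\notin R$ and the message lies in the chosen half. Otherwise it sets $Z=0$. Then $\mathbb EG_Z=\psi_3$ and $\mathbb E|G_Z|^2\le2v_2$. The client sends the randomized response $Y$ of $Z$, which uses $m+1\le M$ symbols.

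Let $c=(K-1)/(K+m)\ge1/3$ and $B=\sum_jG_j/(K+m)$. The decoder $(G_Y-B)/c$ is unbiased for $\psi_3$. We have
$$\frac{\sum_j|G_j|^2}{K+m}\le\frac{2MT}K=2v_* ,$$
and so $|B|^2\le2v_*$ by Cauchy–Schwarz. The cost is at most
$$\frac2{c^2}\big(2c\,v_2+2v_*+2v_*\big)\le72v_1+12v_2 .$$

*Combining the parts.* Choose one of the three schemes uniformly with public randomness, and multiply its decoder by $3$. The result is an $(\varepsilon,b)$-scheme for $\varphi$. Its cost is three times the sum of the three costs, which is at most $666v_1+486v_2$. ∎

### A.3 Proof of Corollary 2.1

Subtract $\mathbb E_P\varphi$ from $\varphi$ and from all decoders, so that covariances become second moment matrices. Let $\mathcal S$ be the set of symmetric matrices that dominate the covariance of some $(\varepsilon,b)$-scheme for $\varphi$. This set is convex, because schemes can be mixed using the public coin.

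It suffices to show that $A=700(\Sigma_1+\Sigma_2)$ lies in the closure of $\mathcal S$. Otherwise some symmetric $W$ satisfies
$$\operatorname{tr}(WA)<\inf_{\Sigma\in\mathcal S}\operatorname{tr}(W\Sigma).$$
Since $\mathcal S$ is closed upward, $W\succeq0$. Adding a small multiple of $I$ to $W$ preserves the strict inequality, so we may assume $W\succ0$. Theorem 2.1, applied to $W^{1/2}\varphi$, gives a scheme for $\varphi$ with $\operatorname{tr}(W\Sigma)\le\operatorname{tr}(WA)$. This is a contradiction. ∎

## B Proofs for Section 2.2

For $s:\mathcal X\to\mathbb R^d$, define
$$J(s)=\sup_Q\sum_y\frac{|\mathbb E_P[s\,Q(y|\cdot)]|^2}{\mathbb E_P\,Q(y|\cdot)}=\sup_Q\ \mathbb E\big|\mathbb E[s(X)\mid Y]\big|^2,$$
where $Q$ ranges over $(\varepsilon,b)$-channels. Either parameter may be infinite.

**Lemma B.1.** *Suppose that $\mathbb E_Ps=0$ and that $\mathcal P$ contains $P_t=(1+\langle t,s\rangle)P$ for all small $t\in\mathbb R^d$. Let $\Delta=\operatorname{div}_t\theta(P_t)|_{t=0}$. Then $r_P(\varepsilon,b)\ge\Delta^2/(J(s)+\eta)$ for every $\eta>0$.*

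**Proof.** Give $t$ the prior density $\prod_i\delta^{-1}\cos^2(\pi t_i/2\delta)$ on $[-\delta,\delta]^d$. The multivariate van Trees inequality [22] states that
$$\mathbb E|\hat\theta-\theta(P_t)|^2\ge\frac{\big(\mathbb E\operatorname{div}_t\theta(P_t)\big)^2}{\mathbb E\operatorname{tr}I_n(t)+d\pi^2/\delta^2},$$
where $I_n(t)$ is the Fisher information of the transcript. Take $\delta=\kappa/\sqrt n$. Given the past, the Fisher information of one message has trace
$$\sum_y\frac{|\mathbb E_P[s\,Q(y|\cdot)]|^2}{\mathbb E_{P_t}Q(y|\cdot)}\le(1+o(1))\,J(s),$$
uniformly in $Q$ and $t$. By the chain rule, $\operatorname{tr}I_n(t)\le(1+o(1))\,nJ(s)$. The prior lies in the neighborhood defining $r_P$ once $\rho$ is large in terms of $\kappa$. Let $n\to\infty$ and then $\kappa\to\infty$. ∎

### B.1 Proof of Theorem 2.2

The first inequality is immediate. For the second, let $\varphi$ be the centered influence function of $\theta$, so that $\mathbb E_P\varphi=0$ and
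$$\theta(P')=\theta(P)+\mathbb E_{P'}\varphi+o(\|P'-P\|_1).$$
For any $\psi:\mathcal X\to\mathbb R^d$, let $V(\psi)$ be the infimum of $\mathbb E_Pv$ over $(\varepsilon,b)$-schemes for $\psi$. We show that $r_P(\varepsilon,b)=V(\varphi)$, also when one parameter is infinite. The theorem then follows by averaging the inequality of Theorem 2.1 over $x\sim P$.

**Achievability.** Run a scheme for $\varphi$ independently at each client, and output $\theta(P)$ plus the average decoded report. On the local neighborhood, the squared bias is $o(1/n)$ and the variance is at most $(\mathbb E_Pv+o(1))/n$. Hence $r_P\le V(\varphi)$.

**Lower bound.** The function $V$ is convex, by mixing schemes. It is finite, because one-bit randomized response applied to the indicator of a publicly chosen random point of $\mathcal X$ yields a scheme for any $\psi$. Optimizing over the decoder gives
$$\sup_\psi\big\{2\mathbb E_P\langle\psi,s\rangle-V(\psi)\big\}=\sup_{Q,g}\ \mathbb E\big[2\langle g(Y),s(X)\rangle-|g(Y)|^2\big]=J(s).$$
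By Fenchel–Moreau duality in finite dimensions,
$$V(\varphi)=\sup_s\big\{2\mathbb E_P\langle\varphi,s\rangle-J(s)\big\}.$$
We may restrict to centered $s$, because $\varphi$ is centered and $J(s)=|\mathbb E_Ps|^2+J(s-\mathbb E_Ps)$. In the nonparametric model, Lemma B.1 applies to every centered $s$, with $\Delta=\mathbb E_P\langle\varphi,s\rangle$. It gives
$$r_P\ge\frac{\Delta^2}{J(s)+\eta}\ge2\Delta-J(s)-\eta .$$
Let $\eta\to0$ and take the supremum over $s$. ∎

### B.2 Proof of Proposition 2.1

Let $m=M/2$, $k=\lceil L\rceil$, $d=mk$ and $p=L^{-2}$. Then $K/2\le d\le K$, $p\le1/4$ and $K\ge4$. Split $t\in\mathbb R^d$ into blocks $t^{(1)},\dots,t^{(m)}\in\mathbb R^k$. A sample is either a *common* symbol $(i,\sigma)\in[d]\times\{\pm1\}$ or a *rare* symbol $(j,z)\in[m]\times\{\pm1\}^k$, with
$$P_t(i,\sigma)=(1-p)\,\frac{1+\sqrt p\,\sigma t_i}{2d},\qquad P_t(j,z)=p\,\frac{1+\langle t^{(j)},z\rangle}{m2^k}.$$
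Let $P=P_0$.

**Privacy alone.** Map rare symbols to a blank, and apply randomized response on $2d+1$ symbols. Here $c=(K-1)/(K+2d)\ge1/4$. Decode the blank as $0$, and decode $(i,\sigma)$ as $d\sigma e_i/(c(1-p)\sqrt p)$. This is unbiased for $t$, so $r_P(\varepsilon,\infty)\le29d^2/p$.

**Communication alone.** The public coin picks $l\in[k]$ and a sign $\sigma$ uniformly. A client holding a rare symbol $(j,z)$ with $z_l=\sigma$ sends $j$. Every other client sends $0$. Decode $0$ as $0$, and decode $j$ as $(2d/p)\,\sigma e_{j,l}$, where $e_{j,l}$ is the $l$-th unit vector of block $j$. This is unbiased for $t$, and a nonzero message has probability $p/2$. Hence $r_P(\infty,b)\le2d^2/p$.

**Both constraints.** Write the score as $s=s_{\rm c}+s_{\rm r}$, its restrictions to common and rare symbols. The coordinates of $s_{\rm c}$ are orthogonal in $L^2(P)$, with squared norms at most $p/d$. Those of $s_{\rm r}$ are orthogonal, with squared norms $p/m$.

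Let $f=Q(y|\cdot)$ for an $(\varepsilon,b)$-channel $Q$. Then $f\le1$, and privacy gives $f\le K\,\mathbb E_Pf$. By Bessel's inequality,
$$|\mathbb E_P[s_{\rm c}f]|^2\le\frac pd\,\mathbb E_Pf,\qquad|\mathbb E_P[s_{\rm r}f]|^2\le\frac pm\,K\,\mathbb E_Pf\cdot\mathbb E_P[f\mathbf 1_{\rm rare}].$$
Dividing by $\mathbb E_Pf$ and summing over the at most $M$ outputs gives
$$J(s)\le2\Big(\frac{pM}d+\frac{Kp^2}m\Big)\le\frac{8p}L .$$
Lemma B.1 with $\Delta=d$ gives $r_P(\varepsilon,b)\ge Ld^2/(8p)$. The two single-constraint risks sum to at most $31d^2/p$, which proves the claim. ∎

## C Proof of Theorem 3.1

### C.1 Achievability

**Proof of (1).** Apply randomized response on $M$ symbols to each message of the $b$-bit protocol. A message changes with probability at most $1/L$. The failure probability is therefore at most $1/10+n/L\le3/10$.

For (2) and (3), we simulate the given protocol one message at a time. Write $QP$ for the output law of a channel $Q$ when the sample is drawn from $P$. Suppose that for every allowed $Q$ and every $P$, we can sample within total variation $1/(10n)$ of $QP$, using at most $A$ fresh $(\varepsilon,b)$-clients in expectation. Then the simulated transcript is within $1/10$ of the original. Stopping after $\lceil10nA\rceil$ clients adds at most $1/10$ to the failure probability, by Markov's inequality. Hence $N_{1/3}(\varepsilon,b)\le\lceil10nA\rceil$.

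**Proof of (2).** Let $Q$ be $\varepsilon$-LDP. Fix $x_0\in\mathcal X$ and put
$$h_y(x)=\frac{Q(y|x)}{K\,Q(y|x_0)}\in[0,1].$$
Let $m=M-1$. The public coin draws $y_1,\dots,y_m$ independently from $Q(\cdot|x_0)$. For every $x$, the sum $S(x)=\sum_jh_{y_j}(x)$ has mean $m/K$. Moreover, $S(x_0)=m/K$ always.

*Encoding.* Fix a threshold $t\ge m/K$. A client sets $\tilde x=x$ if $S(x)\le t$, and $\tilde x=x_0$ otherwise. It sends $j\in[m]$ with probability $h_{y_j}(\tilde x)/(2t)$, and sends $0$ with the remaining probability. On receiving $j\ne0$, the server outputs $y_j$. On receiving $0$, it repeats with a fresh client and fresh candidates.

*Privacy.* For each $j\ne0$, the probabilities under two inputs differ by a factor of at most $K$, because $Q$ is $\varepsilon$-LDP. If $a$ and $a'$ are the total probabilities of a nonzero message under two inputs, then $a\le1/2$ and $a'\ge a/K$. Therefore
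$$\frac{1-a'}{1-a}\le2-\frac1K\le K,$$
so the message $0$ also satisfies the privacy condition.

*Accuracy.* Put $\alpha=m/(2tK)$. If $t=m$, no input is ever replaced, and one attempt outputs $y$ with probability exactly $\alpha\,QP(y)$. The simulation is then exact, with $A=2K=2LM$.

Alternatively, take $t=1+u$, where
$$u=\frac{e(2+L)}L+\frac{\log(20n)}{\log(2+L)} .$$
Since $m/K\le1/L$, the Chernoff bound gives, for every $x$,
$$\Pr(S(x)>u)\le\Big(\frac e{Lu}\Big)^u\le(2+L)^{-u}\le\eta:=\frac1{20n}.$$
Given $x$, the output of one attempt has sub-probability law $\alpha\,(Q(\cdot|x)-\mu_-+\mu_+)$. Here $0\le\mu_-\le Q(\cdot|x)$ is the part removed on the event $S(x)>t$, and $\mu_+\ge0$ is the part produced by $x_0$ on that event. Their masses satisfy
$$\|\mu_-\|=K\,\mathbb E\big[h_{y_1}(x)\mathbf 1\{S(x)>t\}\big]\le\Pr\Big(\sum_{j\ge2}h_{y_j}(x)>u\Big)\le\eta,$$
$$\|\mu_+\|=\Pr(S(x)>t)\le\eta .$$
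After averaging over $x\sim P$ and conditioning on success, the output is within $1-\frac{1-\eta}{1+\eta}\le2\eta$ of $QP$ in total variation. The expected number of attempts is at most
$$\frac1{\alpha(1-\eta)}\lesssim tL\lesssim1+L+\frac{L\log n}{\log(2+L)} .$$
The better of the two choices of $t$ gives (2).

**Proof of (3).** Let $Q$ have outputs in $[M]$, and write $p_y=QP(y)$. Set
$$\eta=\frac1{K+1},\qquad c=\frac{K-1}{K+1}\ge\frac13,\qquad H=\Big\lceil\frac{10nM}{K-1}\Big\rceil\le\frac{25n}L .$$
A *vote on $y$* is the binary randomized response, from a fresh client, of a Bernoulli variable with mean $Q(y|x)$. It equals $1$ with probability $s=\eta+cp_y$.

*The procedure.* The server proposes a uniform $y\in[M]$ and takes one vote. If the vote is $0$, it rejects $y$. Otherwise it starts a walk at $1$. At each step it does one of the following, with equal probability:

- it takes a vote, and moves up if the vote is $1$;
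- it tosses its own coin with bias $\eta$, and moves down on heads.

It accepts $y$ when the walk is at $H$, and rejects $y$ when the walk is at $0$. It repeats with new proposals until one is accepted.

*Accuracy.* Let $\rho=\eta/s\le1$. By the gambler's ruin formula, a proposal $y$ is accepted with probability
$$\alpha_y=\frac s{1+\rho+\dots+\rho^{H-1}}=s(1-\rho)+\frac{s\rho^H}{1+\rho+\dots+\rho^{H-1}}.$$
The first term equals $cp_y$, and the second lies in $[0,\eta/H]$. The accepted message has law proportional to $\alpha_y$. Its total variation distance from $QP$ is therefore at most $M\eta/(cH)\le1/(10n)$.

*Number of clients.* For a walk started at $1$, let $\tau$ be the probability of reaching $H$. For $0<i<H$, let $U_i$ be the expected number of moves from $i$ to $i+1$. The expected number of moves from $i$ to $i-1$ is $\rho U_i$. With the conventions $U_0=1$ and $U_H=0$, counting net crossings of each edge gives
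$$U_i=\tau+\rho\,U_{i+1}\qquad(0\le i<H).$$
Backward induction shows that $U_i$ is nonincreasing in $i$, so $U_i\le1$. The walk thus makes at most $2H$ moves in expectation.

Each step uses a client with probability $1/2$ and moves with probability $(s+\eta)/2$. A walk therefore uses at most $2H/s$ clients in expectation. It is started with probability $s$, so a proposal uses at most $1+2H$ clients in expectation. The expected number of proposals is $M/\sum_y\alpha_y\le3M$. By Wald's identity,
$$A\le3M(1+2H)\lesssim\frac{nM}L .$$
This proves (3). ∎

### C.2 Lower bound

Assume $400\le L\le n/12000$. Put
$$D=\lfloor K/400\rfloor,\qquad\xi=\frac1{200},\qquad m=\frac M2,\qquad q=\frac6{nm}.$$

**The task.** The parameter is $\omega=(\theta,\zeta)$, with $\theta\in\{\pm1\}^{n\times D}$ and $\zeta\in\{\pm1\}^m$. A sample from $P_\omega$ has independent components $(u_1,\dots,u_n,z)$:

- $u_i=(j,\sigma)$, where $j$ is uniform in $[D]$, and $\sigma=\theta_{ij}$ with probability $1-\xi$ and $\sigma=-\theta_{ij}$ otherwise;
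- $z=(j,\zeta_j)$ with probability $q$ for each $j\in[m]$, and $z=\bot$ otherwise.

Two kinds of output are acceptable:

- (A) a list $(j_i,\sigma_i)_{i\le n}$ with $\sigma_i=\theta_{ij_i}$ for at least $0.9n$ indices $i$;
- (B) a pair $(j,\sigma)$ with $\sigma=\zeta_j$.

**Privacy alone.** Client $i$ sends the component $u_i$ of its sample by randomized response on $2D$ symbols, and the server outputs the list of reports. Each report is incorrect with probability at most $\xi+2D/K\le1/100$. By Markov's inequality, $N_{1/10}(\varepsilon,\infty)\le n$.

**Communication alone.** For each client, the public coin picks a uniform sign $\sigma$. The client sends $j$ if $z=(j,\sigma)$, and sends $0$ otherwise. This uses $m+1\le M$ symbols. A nonzero message has probability $3/n$ and yields an output of kind (B). Since $e^{-3}<1/10$, we have $N_{1/10}(\infty,b)\le n$.

**Both constraints.** Fix an $(\varepsilon,b)$-protocol with $N$ clients. Draw $\omega$ uniformly. Let $\mathsf T$ be the transcript, including all of the server's randomness, and let $\mathbb T_\omega$ be its law given $\omega$. Define
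$$A=\Big(\frac1n\sum_{i,j}\mathbb E[\theta_{ij}\mid\mathsf T]^2\Big)^{1/2},\qquad B=\max_j\big|\mathbb E[\zeta_j\mid\mathsf T]\big| .$$
Condition on $\mathsf T$. By Cauchy–Schwarz, the expected fraction of correct entries in any list is at most $(1+A)/2$. By Markov's inequality, a list is acceptable with probability at most $\frac59(1+A)$. A single pair is acceptable with probability at most $(1+B)/2$. Hence
$$\Pr(\text{success})\le\frac59+\mathbb EA+\mathbb EB.\tag{7}$$

**Claim C.1.** $\mathbb EA^2\le NM/(nD\xi^2)$.

**Claim C.2.** *Let $\beta=Kq=12L/n$ and $\gamma=40\log(100M)$. If $80Nq\beta\gamma e^{6\beta\gamma}\le1$, then $\mathbb EB\le1/40+1/100$.*

Since $D\ge K/800$, Claim C.1 gives $\mathbb EA\le1/20$ when $N$ is at most a small constant times $nL$. For Claim C.2, note that
$$q\beta=\frac{144L}{n^2M},\qquad\gamma\asymp b,\qquad e^{6\beta\gamma}=(100M)^{2880L/n}\lesssim M^{3000L/n}.$$
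Its hypothesis therefore holds when $N$ is at most a small constant times $n^2M^{1-3000L/n}/(bL)$. If both conditions on $N$ hold, then (7) is less than $2/3$. This proves (4). ∎

### C.3 Proof of Claims

**Proof of Claim C.1.** Let $\omega^{ij}$ denote $\omega$ with $\theta_{ij}$ flipped, and write $P_{\omega^{ij}}=(1+\phi_{ij})P_\omega$. Each $\phi_{ij}$ has mean zero under $P_\omega$, and
$$1+\phi_{ij}\ge\xi,\qquad\mathbb E_\omega\phi_{ij}^2=\frac{(1-2\xi)^2}{D\xi(1-\xi)}\le\frac1{D\xi}.$$
These functions are orthogonal in $L^2(P_\omega)$. For different $i$ they are independent, and for the same $i$ they have disjoint supports.

Let $Q$ have at most $M$ outputs, and put $f_y=Q(y|\cdot)$. Bounding relative entropy by the $\chi^2$-divergence and applying Bessel's inequality gives
$$\sum_{i,j}\mathrm{KL}(QP_\omega\,\|\,QP_{\omega^{ij}})\le\sum_y\frac{\sum_{i,j}(\mathbb E_\omega[\phi_{ij}f_y])^2}{\xi\,\mathbb E_\omega f_y}\le\frac1{D\xi^2}\sum_y\frac{\mathbb E_\omega f_y^2}{\mathbb E_\omega f_y}\le\frac M{D\xi^2}.$$
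By the chain rule, with all histories averaged under $\mathbb T_\omega$,
$$\sum_{i,j}\mathrm{KL}(\mathbb T_\omega\|\mathbb T_{\omega^{ij}})\le\frac{NM}{D\xi^2}.$$

If a uniform sign is observed through densities $p_+$ and $p_-$, its posterior mean has second moment
$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2 .$$
The right side is at most the relative entropy in either direction. Conditioning on all the other signs can only increase the second moment of the posterior mean. Therefore
$$\mathbb E\big[\mathbb E[\theta_{ij}\mid\mathsf T]^2\big]\le\mathbb E\,\mathrm{KL}(\mathbb T_\omega\|\mathbb T_{\omega^{ij}}).$$
Summing over $i$ and $j$ proves the claim. ∎

**Proof of Claim C.2.** Fix $\omega$ and $j$, and let $\omega'$ denote $\omega$ with $\zeta_j$ flipped. For an $\varepsilon$-LDP channel $Q$, put $\mu=QP_\omega$ and $\mu'=QP_{\omega'}$. The two sample distributions are at total variation distance $q$, and privacy gives $Q(y|x)\le K\mu(y)$ for every $x$. Thus $W=\mu'/\mu-1$ satisfies, under $\mu$,
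$$\mathbb EW=0,\qquad|W|\le Kq=\beta,\qquad\mathbb E|W|\le2q,\qquad\mathbb EW^2\le2q\beta .$$
Since $\beta\le1/2$ and $\gamma\ge1$, Taylor's theorem gives
$$\mathbb E(1+W)^{\pm\gamma}\le1+\gamma^2(1-\beta)^{-(\gamma+2)}\,\mathbb EW^2\le1+2q\beta\gamma^2e^{6\beta\gamma}.$$
This holds for each message, conditionally on the past. Hence the log-likelihood ratio $\Lambda_j=\log(d\mathbb T_\omega/d\mathbb T_{\omega'})$ satisfies
$$\mathbb E_\omega e^{\pm\gamma\Lambda_j}\le\exp\big(2Nq\beta\gamma^2e^{6\beta\gamma}\big)\le e^{\gamma/40}.$$
By Markov's inequality and a union bound,
$$\Pr\Big(\max_j|\Lambda_j|>\frac1{20}\Big)\le2m\,e^{-\gamma/40}=\frac1{100}.$$
Given the transcript and all other signs, the posterior mean of $\zeta_j$ has absolute value $\tanh(|\Lambda_j|/2)$. Jensen's inequality now gives
$$\mathbb EB\le\mathbb E\max_j\tanh(|\Lambda_j|/2)\le\frac1{40}+\frac1{100}.\qquad∎$$

### C.4 Proof of Corollary 3.1

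(a) If $L\ge5n$, use (1). Otherwise (2) is $O(n^2)$, because $L/\log(2+L)$ is increasing in $L$.

For the lower bound, suppose $M\ge n^2$. Throughout the range of (4),
$$\frac{M^{1-3000L/n}}b\ge\frac{M^{3/4}}b\gtrsim\sqrt M\ge n .$$
So (4) gives $\Psi_n\gtrsim nL$. Take $L=n/12000$.

(b) If $K<2$ or $L\ge5n$, then $\Psi_n\lesssim n$ by (2) or (1). Otherwise, (2) and (3) give
$$\Psi_n\lesssim n\min\{1+LM,\ nM/L\}\lesssim Mn^{3/2}.$$
For the lower bound, take $L=\sqrt n$ in (4).

(c) The upper bound follows from (2) and (3). If $M\ge n^2$, the lower bound $\Psi_n\gtrsim nL$ was shown in (a). If $M<n^2$, then $b\lesssim\log n$ and $M^{3000L/n}\le e^{1/2}$, so (4) gives the claim. ∎
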